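\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax Learning Rates for Correntropy based Regression with Arbitrary Mixtures of Symmetric Stable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Ying proved that, under a finite mixture of symmetric stable noise, correntropy based regression has squared $L^2$ error $\mathcal O(n^{-2/(2+s)})$ over hypothesis spaces with entropy exponent $s<2$. We treat all mixtures, finite or not, and all $s>0$. We construct a correntropy based estimator with no tuning parameter and bound the whole distribution of its pointwise error, with a constant that depends only on $s$. For noise of order $a\in(0,2]$, the $q$-th power of the $L^q$ error is $\mathcal O(n^{-q/(a+s)})$ if $q<a+s$, $\mathcal O(n^{-1}\log^2n)$ if $q=a+s$, and $\mathcal O(n^{-1}\log n)$ if $q>a+s$. All three rates are minimax optimal, including the logarithms. Finite mixtures have order $2$, so the accuracy obtained by Feng and Ying in $L^2$ is attainable in every $L^q$ with $q<2+s$. Infinite mixtures, such as Linnik noise, can have smaller order, and then the $L^2$ rate itself improves by a power of $n$. We also prove that the usual estimator with a fixed scale parameter achieves neither improvement.
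\end{abstract}

\section{Introduction and Motivation}

Correntropy measures the agreement of two random variables by the expectation of a Gaussian kernel $\KK_\sigma(r)=e^{-r^2/\sigma^2}$ at their difference \cite{liu}. Large differences receive almost no weight, so the criterion is well suited to regression with outliers or with noise that has no moments. This paper asks how accurately it can recover a regression function when the noise is a mixture of symmetric stable laws.

\subsection{Correntropy based Regression}

We observe $n$ independent copies $(x_i,y_i)$ of a pair $(X,Y)\in\mathcal X\times\mathbb R$ with
\[
Y=f^\star(X)+\varepsilon .
\]
The function $f^\star$ belongs to a known hypothesis space $\HH$. The law of $\varepsilon$ and the law $\rho_X$ of $X$ are unknown. We write $\|g\|_q^q=\int|g|^q\,\mathrm d\rho_X$. Maximum correntropy criterion based regression (MCCR) \cite{feng15} uses the loss $\ell_\sigma=\sigma^2(1-\KK_\sigma)$ and returns
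\begin{equation}\label{mccr}
f_{\mathbf z}\in\arg\min_{f\in\HH}\sum_{i=1}^n\ell_\sigma(y_i-f(x_i)).
\end{equation}

\subsection{Known Learning Rates}

Our starting point is Theorem 2 of Feng and Ying \cite{fy}. Suppose that the noise is a finite mixture of centered symmetric stable laws, and that the logarithm of the $\ell^2$-empirical covering number of the bounded class $\HH$ is $\mathcal O(\eta^{-s})$ at radius $\eta$, with $0<s<2$. Their theorem states that, for fixed $\sigma$ and with confidence $1-\delta$,
\begin{equation}\label{fyrate}
\|f_{\mathbf z}-f^\star\|_2^2\lesssim\log(1/\delta)\,n^{-2/(2+s)} .
\end{equation}
Three lines of work bear on this result.
\begin{itemize}
\item Feng \cite{feng21} asked whether the noise assumption can be relaxed and how $\sigma$ should be chosen. Jing and Yang \cite{jy} allowed densities with positive Fourier transform, among them the Linnik laws. For $\sigma=n^\theta$ with $-1/4<\theta<0$, they obtained the slower rate $n^{-(2+8\theta)/(2+s)}$.
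\item For general classes, the $L^2$ rate $n^{-2/(2+s)}$ is attainable for every $s>0$ when the responses are bounded \cite{rst}. Recent $L^2$ results under heavy tails or contamination include \cite{dlx,ln}. These bounds do not improve when the noise density has a sharp peak.
\item Singular noise densities allow faster estimation of a location parameter \cite{ih}. Baraud, Birg\'e and Sart \cite{bbs} obtained such gains in regression, for a Hellinger loss. Adaptation to an unknown noise law at nearly the Hellinger testing rate has been studied for location parameters \cite{cv,hss,wg} and linear regression \cite{cs}. In particular, \cite{hss} treats Gaussian scale mixtures.
\end{itemize}

\subsection{Motivation and Contribution}

These results leave three questions about \eqref{fyrate}.
\medskip

\noindent\textbf{Problem I: Dependence on the mixture.} In \eqref{fyrate} the noise affects only the constant. Which feature of the mixture determines the attainable accuracy, and can it change the exponent?
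\medskip

\noindent\textbf{Problem II: Choice of the scale parameter.} Can this accuracy be reached without knowing the mixture?
\medskip

\noindent\textbf{Problem III: Large pointwise errors.} The bound \eqref{fyrate} permits an error of constant size on a set of inputs of probability $n^{-2/(2+s)}$. How small can $\rho_X(|\hat f-f^\star|>u)$ be made, for all $u$ at once? For a single $u$, this criterion appears in \cite{ks}.
\medskip

Our answers are as follows.
\begin{itemize}
\item Theorem \ref{main} bounds $\rho_X(|\hat f-f^\star|>u)$ for every $u$, every $s>0$ and every mixture. The noise enters through one explicit function $I(u)$. The estimator $\hat f$ uses only $\HH$ and the data.
\item For noise of order $a$ (Definition \ref{deforder}), Theorem \ref{rates} bounds $\|\hat f-f^\star\|_q^q$ by a multiple of
\begin{equation}\label{psi}
\psi_n(q)=\begin{cases}n^{-q/(a+s)},&0<q<a+s,\\ n^{-1}\log^2n,&q=a+s,\\ n^{-1}\log n,&q>a+s.\end{cases}
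\end{equation}
The rate in \eqref{fyrate} is the case $a=q=2$, $s<2$. Theorem \ref{lower} gives matching lower bounds.
\item Theorem \ref{erm} shows that, for fixed $\sigma$ and every $q$, the error $\|f_{\mathbf z}-f^\star\|_q^q$ can be as large as $\max\{n^{-2/(2+s)},n^{-1/s}\}$. So the improvements require a change of estimator.
\end{itemize}

Section \ref{secnoise} describes the noise, Section \ref{secmain} defines and analyzes the estimator, and Section \ref{seclower} proves the lower bounds.

\section{Mixtures of Symmetric Stable Distributions and Their Order}\label{secnoise}

Let $\xi\sim N(0,1/2)$. A centered symmetric stable variable has characteristic function $y\mapsto e^{-\gamma|y|^\alpha}$ and has the law of $T\xi$ for some $T>0$ independent of $\xi$ \cite[Proposition 1.3.1]{st}. Conversely, Gaussian laws are stable. The following definition therefore describes all mixtures of such laws, with an atom at zero also allowed.

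\begin{definition}[General Mixture]\label{defmix}
The noise is a mixture of symmetric stable laws if it has the law of $T\xi$, where $T\ge0$ is independent of $\xi$.
\end{definition}

Put $b_\sigma=\sigma/\sqrt{\sigma^2+T^2}$. A Gaussian integral gives the correntropy between $\varepsilon$ and a constant $v$:
\begin{equation}\label{V}
V_\sigma(v):=\E\KK_\sigma(\varepsilon-v)=\E\big[b_\sigma e^{-b_\sigma^2v^2/\sigma^2}\big].
\end{equation}
Its height at zero is $\nu_\sigma:=\E b_\sigma$, and its normalized curvature there is $\mu_\sigma:=\E b_\sigma^3=-\sigma^2V_\sigma''(0)/2$. Note that $0<\mu_\sigma\le\nu_\sigma\le1$.

\begin{definition}[Correntropy Information and Order]\label{deforder}
The correntropy information at level $u>0$ is
\[
I(u)=\sup_{\sigma\ge u}\frac{u^2\mu_\sigma^2}{\sigma^2\nu_\sigma}\in(0,1].
\]
Let $\KL(u)$ be the Kullback--Leibler divergence of the law of $\varepsilon+u$ from that of $\varepsilon$. The noise has order $a\in(0,2]$ if $I(u)\gtrsim u^a$ and $\KL(u)\lesssim u^a$ for $0<u\le1$.
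\end{definition}

This notion of order is modeled on the classification of singularities in \cite{ih}, which is also used in \cite{bbs}. Directly from the definition,
\begin{equation}\label{Ireg}
I(v)\ge(v/u)^2I(u)\qquad(0<v\le u).
\end{equation}

\begin{lemma}\label{examples}
\emph{(i)} Every finite mixture of centered symmetric stable laws has order $2$.

\emph{(ii)} Let $\alpha\in(0,1)\cup(1,3/2)$. If $\PP(T\le z)\asymp z^\alpha$ for $0<z\le1$, the noise has order $a=\max\{\alpha,2\alpha-1\}<2$. This applies to the Linnik law, with characteristic function $(1+|y|^\alpha)^{-1}$.
\end{lemma}

\begin{proof}
(i) By \eqref{Ireg}, $I(u)\ge u^2I(1)$. If $\phi$ is the characteristic function of $\varepsilon$, then $\E T^{-2}=\int_0^\infty\phi(2\sqrt y)\,\mathrm dy<\infty$. Joint convexity of the divergence gives $\KL(u)\le u^2\E T^{-2}$.

(ii) We have $\mu_u\ge2^{-3/2}\PP(T\le u)\gtrsim u^\alpha$ and $\nu_u\le\E\min\{1,u/T\}\lesssim u^{\min\{\alpha,1\}}$. Hence $I(u)\ge\mu_u^2/\nu_u\gtrsim u^a$.

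The noise density is $p(x)=\pi^{-1/2}\E[T^{-1}e^{-x^2/T^2}]$. For $0<x\le2$,
\[
|p'(x)|\lesssim x^{-2}\,\E\min\{1,(x/T)^3\}\lesssim x^{\alpha-2},\qquad p(x)\gtrsim x^{\min\{\alpha,1\}-1}.
\]
The second bound uses $p(x)\ge p(2)>0$, and $\PP(x/C<T\le x)\gtrsim x^\alpha$ for $x\le1$ and a large constant $C$. The function $p(\sqrt y)$ is a Laplace transform, hence log-convex. Thus $|p'(x)|/(xp(x))$ is nonincreasing, and $|p'(x)|/p(x)\lesssim x$ for $x\ge1$. By symmetry,
\[
\KL(u)=\int_{-u/2}^\infty\big(p(x)-p(x+u)\big)\log\frac{p(x)}{p(x+u)}\,\mathrm dx .
\]
For $|x|\le u$, replace $p(x+u)$ by its lower bound $p(2u)$. The integrand is then $\mathcal O(|x|^{\alpha-1}\log(2u/|x|))$ if $\alpha<1$, and $\mathcal O(u^{2\alpha-2})$ if $\alpha>1$. On $[u,1]$ it is $\mathcal O(u^2x^{a-3})$. Both ranges contribute $\mathcal O(u^a)$. The range $x\ge1$ contributes at most a multiple of $u^2\int_0^\infty x|p'(x)|\,\mathrm dx=u^2/2$.

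For the Linnik law, $T=W^{1/\alpha}T_0$, where $W$ is standard exponential and $T_0$ is the independent mixing variable of the standard symmetric $\alpha$-stable law. So $\PP(T\le z)=\E[1-e^{-(z/T_0)^\alpha}]\asymp z^\alpha$, since $\E T_0^{-\alpha}<\infty$ by (i).
\end{proof}

\section{Multiscale Correntropy Regression with Mixture of Symmetric Stable Noise}\label{secmain}

\subsection{Notation and Assumptions}

\begin{assumption}[Noise]\label{anoise}
The noise is independent of $X$ and is a mixture in the sense of Definition \ref{defmix}.
\end{assumption}

In \cite{fy} the noise density carries an index $x$, but the mixture parameters used in the proof do not vary with $x$. Remark \ref{hetero} discusses noise that does vary with $x$.

Let $\mathcal N_2(\HH,\eta)$ be the supremum, over all empirical measures $Q$, of the number of $L^2(Q)$ balls of radius $\eta$ with centers in $\HH$ needed to cover $\HH$. Let $\Delta=\sup_{f,f'\in\HH}\|f-f'\|_\infty$, which we take to be positive.

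\begin{assumption}[Complexity]\label{acomp}
For some $s>0$ and $A\ge\Delta$,
\[
\log\mathcal N_2(\HH,\eta)\le D(\eta):=(A/\eta)^s\qquad\text{for all }\eta>0 .
\]
\end{assumption}

The requirement $A\ge\Delta$ loses no generality, since the entropy bound applied to point masses already gives $\Delta\le2(\log2)^{-1/s}A$.

We write $C$ for absolute constants and $C_s$ for constants depending only on $s$; both may change from line to line. Constants in $\lesssim$ may also depend on $A$, $q$ and the noise law. As usual, suprema and selections are assumed measurable. The empirical measure of $n$ inputs is $P_n$, and $Q[\,\cdot\,]$ denotes an integral against $Q$.

For $t\ge1$ define
\[
\tau(u)=\frac{D(u)}{nI(u)},\qquad \Phi(u)=\Phi_{n,t}(u)=\tau(u)\log\Big(e+\frac1{\tau(u)}\Big)+\frac t{nI(u)} .
\]
The function $z\log(e+1/z)$ is increasing, and its ratio to $z$ is decreasing. So \eqref{Ireg} gives
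\begin{equation}\label{Phireg}
\Phi(v)\le(u/v)^{s+2}\Phi(u)\qquad(0<v\le u).
\end{equation}
If $R\ge1$ and $R\Phi(u)\le p\le1$, then $p\ge\tau(u)$, so $\log(e/p)\le2\log(e+1/\tau(u))$. In that case
\begin{equation}\label{invert}
nI(u)\,p\ge\tfrac R2\big(D(u)\log(e/p)+t\big).
\end{equation}
We use the levels $u_j=2^{-j}\Delta$, $j\ge1$. They satisfy $D(u_j)\ge2^{js}$, so that $j\le C_sD(u_j)$. For a probability measure $Q$ put
\[
[g]_Q=\max_{j\ge1}\frac{Q(|g|>u_j)}{\Phi(u_j)} .
\]
The maximum is attained because $\Phi(u_j)\to\infty$.

\subsection{The Estimator}

Following Le Cam and Birg\'e (see \cite{birge}), we test elements of a net against one another. Each test compares correntropy only at the inputs where the two elements differ by more than a given level. The test statistic is a betting score of the kind used in \cite{wr}. We first describe a \emph{refinement step}, which takes a pilot $\bar f\in\HH$ and $n$ observations and returns $f^+\in\HH$.

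For integers $j,l\ge1$, say that $h$ \emph{represents} $f$ at $(j,l)$ if
\begin{equation}\label{rep}
P_n\big[(f-h)^2\one\{|f-h|>u_j/4\}\big]\le2^{-l-12}u_j^2 .
\end{equation}
For $k\ge1$, let $\mathcal P_{jkl}\subset\HH$ be a smallest set containing such a representative of every member of
\[
\mathcal B_{jkl}=\{f\in\HH:\ P_n(|f-\bar f|>u_j/64)\le2^{k-l}\}.
\]
These sets are chosen using only the pilot and the inputs. They are finite by Lemma \ref{cover} below.

A \emph{comparison} $w=(j,k,l,m,r,h,h')$ consists of five positive integers and $h,h'\in\mathcal P_{jkl}$ such that
\[
S_w=\{i:|h'(x_i)-h(x_i)|>u_j\}\quad\text{satisfies}\quad|S_w|\ge2^{-l}n .
\]
Its level is $u=u_j$, its scale parameter is $\sigma=2^mu_j$, and its stake is $\eta=2^{-r}$. For $i\in S_w$ put
\[
G_{w,i}=\frac{\KK_\sigma(y_i-h'(x_i))-\KK_\sigma(y_i-h(x_i))}{\min\{1,|h'(x_i)-h(x_i)|/\sigma\}} .
\]
Since $0\le\KK_\sigma\le1$ and $|\KK_\sigma'|\le1/\sigma$, we have $|G_{w,i}|\le1$. The score and penalty of $w$ are
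\[
Z_w=\sum_{i\in S_w}\log(1+\eta G_{w,i}),\qquad L_w=j+k+l+2\log(mr)+2\log|\mathcal P_{jkl}| .
\]
Note that $\sum_we^{-L_w}\le(e-1)^{-3}(\pi^2/6)^2<1$. The output $f^+$ minimizes over $\HH$ the criterion
\[
\Gamma(f)=\max\Big(\{0\}\cup\{Z_w-L_w:\ h\text{ represents }f\text{ at }(j,l)\}\Big).
\]
Since $Z_w\le n$, only finitely many comparisons have $Z_w>L_w$, and a minimizer exists.

To define the estimator from a sample of size $n$, take disjoint blocks of sizes $1,2,4,\dots,2^N$, with $N$ as large as possible. Then $2^N>n/4$. Start from any fixed $f_{-1}\in\HH$, and let $f_i$ be the refinement of $f_{i-1}$ on the block of size $2^i$. The estimator is $\hat f=f_N$.

\subsection{Unbiasedness of the Comparisons}

On average, a comparison favors the function that represents $f^\star$, whatever its scale parameter is. In this subsection expectations are conditional on the pilot and the inputs.

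\begin{lemma}\label{mean}
Under Assumption \ref{anoise}, $\E G_{w,i}^2\le2\nu_\sigma$ for every comparison $w$ and $i\in S_w$. If $h$ represents $f^\star$, then
\[
\sum_{i\in S_w}\E G_{w,i}\le-\frac{\mu_\sigma u}{8\sigma}|S_w| .
\]
If $h'$ represents $f^\star$, the sum is at least $\mu_\sigma u|S_w|/(8\sigma)$.
\end{lemma}

\begin{proof}
Fix $i\in S_w$ and drop the subscript $\sigma$. Put $d=h(x_i)-f^\star(x_i)$, $v=h'(x_i)-h(x_i)$ and $z=\min\{|v|,\sigma\}\ge u$. By \eqref{V}, $V$ is even, decreases on $[0,\infty)$, and satisfies $V\le\nu$ and $|V''|\le2\mu/\sigma^2$.

If $|v|\ge\sigma$, then $G_{w,i}^2$ is at most the sum of the two kernel values. Otherwise $G_{w,i}$ is an average of values of $\pm\sigma\KK'$, and $(\sigma\KK')^2\le2\KK$. In both cases $\E G_{w,i}^2\le2\nu$.

Next, $\E G_{w,i}=(\sigma/z)(V(d+v)-V(d))$. Suppose $|d|\le u/4$. Since $e^{-y/16}-e^{-9y/16}\ge y/4$ on $[0,1]$,
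\[
V(d)-V(d+v)\ge V(z/4)-V(3z/4)\ge\frac{\mu z^2}{4\sigma^2},
\]
and so $\E G_{w,i}\le-\mu u/(4\sigma)$. Now suppose $|d|>u/4$. If $|v|\le\sigma$, then
\[
V(d+v)-V(d)\le V(d+v)-V(d)-V(v)+V(0)\le2\mu|dv|/\sigma^2 .
\]
If $|v|>\sigma$, then $V(d+v)-V(d)\le V(0)-V(d)\le\mu d^2/\sigma^2$. Either way $\E G_{w,i}\le8\mu d^2/(u\sigma)$. Thus, for every $d$,
\begin{equation}\label{pointmean}
\E G_{w,i}\le\frac{\mu u}\sigma\Big(-\frac14+\frac{12d^2}{u^2}\one\{|d|>u/4\}\Big).
\end{equation}
Sum over $S_w$ and use \eqref{rep} and $|S_w|\ge2^{-l}n$. The last assertion follows because exchanging $h$ and $h'$ changes the sign of $G_{w,i}$.
\end{proof}

\subsection{Performance of the Estimator}

\begin{theorem}\label{main}
Let Assumptions \ref{anoise} and \ref{acomp} hold, with $f^\star\in\HH$. For $0<\delta<1$ put $t=\log(8/\delta)+\log\log(16/I(A))$. With confidence $1-\delta$, simultaneously for all $u>0$,
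\[
\rho_X\big(|\hat f-f^\star|>u\big)\le\frac{C_s}{nI(u)}\left[\Big(\frac Au\Big)^s\log\Big(e+\frac{nI(u)}{(A/u)^s}\Big)+t\right].
\]
\end{theorem}

\begin{theorem}\label{rates}
Suppose in addition that the noise has order $a$, or only that $I(u)\gtrsim u^a$ on $(0,1]$. For $q>0$ and $n\ge2$, with confidence $1-\delta$,
\[
\|\hat f-f^\star\|_q^q\lesssim\log(2/\delta)\,\psi_n(q),
\]
where $\psi_n$ is given by \eqref{psi}. Consequently $\E\|\hat f-f^\star\|_q^q\lesssim\psi_n(q)$.
\end{theorem}

The proof uses three lemmas. The first bounds the size of the nets. It adapts the separating tree method of Mendelson and Vershynin \cite{mv} and Rudelson and Vershynin \cite{rv}, which builds on \cite{abch}. Localizing around a pilot makes the bound linear in $l$ for bounded $k$. This is why Theorem \ref{main} has only one logarithm.

\begin{lemma}\label{cover}
Let Assumption \ref{acomp} hold. Let $Q$ be an empirical measure, $\bar f\in\HH$, $0<\gamma\le A$ and $k,l\ge1$. The set
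\[
\mathcal B=\{f\in\HH:Q(|f-\bar f|>\gamma)\le2^{k-l}\}
\]
can be partitioned into at most $\exp(C_sk^2lD(\gamma))$ cells, within each of which
\[
Q\big[(f-f')^2\one\{|f-f'|>12\gamma\}\big]\le2^{-l}\gamma^2 .
\]
In particular, $\log|\mathcal P_{jkl}|\le C_sk^2lD(u_j)$.
\end{lemma}

\begin{proof}
Put $K=2^k$ and $p=2^{-l}$. Steps 1--3 show that, if a finite set $\mathcal F\subset\mathcal B$ satisfies $Q(|f-f'|>6\gamma)>p$ for all distinct $f,f'\in\mathcal F$, then
\begin{equation}\label{packing}
\Lambda:=\log|\mathcal F|\le C_sk^2lD(\gamma).
\end{equation}
We may assume $\Lambda\ge1$.

\emph{Step 1: Reduction to integer vectors.} Draw $M=\lceil32\Lambda/p\rceil$ independent points from $Q$. We require that each $f\in\mathcal F$ has $|f-\bar f|>\gamma$ at no more than $2KMp$ of them, and that each pair differs by more than $6\gamma$ at no fewer than $Mp/2$ of them. By Chernoff's bounds, each of these at most $e^{2\Lambda}$ requirements fails with probability at most $e^{-Mp/8}\le e^{-4\Lambda}$. Fix a draw that meets them all.

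At each drawn point, round $(f-\bar f)/(2\gamma)$ to the nearest integer, breaking ties toward zero. This gives $U\subset\mathbb Z^M$ with $|U|=|\mathcal F|$. Each vector in $U$ has at most $2KMp$ nonzero entries. Any two differ by at least $3$ in at least $Mp/2$ coordinates.

For $J\subset\{1,\dots,M\}$ and $z\in\mathbb Z^J$, say that $U'\subset U$ \emph{shatters} $(J,z)$ if, for every $J'\subset J$, some $v\in U'$ has $v_i\ge z_i+2$ on $J'$ and $v_i=z_i$ on $J\setminus J'$. Let $\sh(U')$ count the shattered pairs. Every nonempty set shatters the empty pair.

\emph{Step 2: A lower bound on $\sh$.} Fix a coordinate $i$ and a set $E\subset\mathbb Z$ with no two consecutive elements. Put $U'_y=\{v\in U':v_i=y\}$. Then
\begin{equation}\label{super}
\sh(U')\ge\sum_{y\in E}\sh(U'_y).
\end{equation}
Indeed, suppose $(J,z)$ is shattered by $U'_y$ for exactly the values $y_1<\dots<y_c$ in $E$, with $c\ge1$. Then $i\notin J$. The set $U'$ shatters $(J,z)$ and its $c-1$ extensions to $J\cup\{i\}$ with $z_i\in\{y_1,\dots,y_{c-1}\}$. Different pairs $(J,z)$ give different pairs in this way.

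Put $B=64K$ and $\beta=1/(6\log B)$. We prove by induction on $|U'|$ that $\sh(U')\ge|U'|^\beta$. This is clear if $|U'|\le1$. Otherwise let $v,v'$ be independent and uniform on $U'$. Then
\[
\sum_i\PP(|v_i-v_i'|\ge3)\ge Mp/4,\qquad\sum_i\PP(v_i\ne0)\le2KMp .
\]
So for some $i$, the probability $\PP(|v_i-v_i'|\ge3)$ is positive and at least $\PP(v_i\ne0)/(8K)$. Write $\pi_y=\PP(v_i=y)$, let $y_0$ maximize $\pi_y$, and put $\omega=1-\pi_{y_0}\le\PP(v_i\ne0)$. It follows that $\PP(|v_i-y_0|\ge2)\ge\omega/(16K)$. Hence one parity class $E'$ of $\{y:|y-y_0|\ge2\}$ has probability $\pi'\ge2\omega/B$. Take $E=E'\cup\{y_0\}$.

If $\pi_{y_0}\le B^{-2}$, then $\sum_{y\in E'}\pi_y^\beta\ge\pi'\pi_{y_0}^{-1/2}\ge2\omega\ge1$. Otherwise, the inequality $\log(1/x)\le(1-x)(1+\log(1/x))$ on $(0,1]$ gives
\[
\pi_{y_0}^\beta\ge1-\beta\omega(1+2\log B)\ge1-\omega/2,
\qquad\text{while}\qquad
\sum_{y\in E'}\pi_y^\beta\ge(\pi')^\beta\ge\omega B^{-\beta}\ge\omega/2 .
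\]
In both cases $\sum_{y\in E}\pi_y^\beta\ge1$. Every $U'_y$ is a proper subset of $U'$, so \eqref{super} completes the induction.

\emph{Step 3: An upper bound on $\sh$.} Let $(J,z)$ be shattered by $U$, with $|J|=c\ge1$. On the points indexed by $J$, cover $\HH-\bar f$ by at most $e^{D(\gamma/2)}$ empirical balls of radius $\gamma/2$. Functions that realize two subsets $J',J''$ differ by at least $2\gamma$ on their symmetric difference. If they lie in one ball, that difference has at most $c/4$ elements. By Hoeffding's inequality, one ball accounts for at most $2^ce^{-c/8}$ subsets. Thus $c\le d:=8D(\gamma/2)$.

Taking $J'=\emptyset$ shows that $z$ is the restriction of a vector in $U$. Divide the ball centers by $2\gamma$ and round them. Then $z$ is within $\ell^1$ distance $2c$ of one of the rounded centers. The number of integer vectors within that distance of a given one is at most $4^c\sum_{y\in\mathbb Z^c}2^{-\|y\|_1}=12^c$. Therefore
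\[
e^{\beta\Lambda}\le\sh(U)\le e^{D(\gamma/2)}\,12^d\sum_{c\le d}\binom Mc\le\Big(\frac{C(1+\Lambda/d)}p\Big)^d .
\]
Since $\log(1+y)\le\beta y/2+\log(2/\beta)$, we get $\Lambda/d\le(2/\beta)\log(2C/(\beta p))$. This proves \eqref{packing}.

\emph{Step 4: The partition.} For each integer $i\ge0$ with $2^i\gamma\le A$, apply \eqref{packing} with parameters $(2^i\gamma,\ k+3i+12,\ l+3i+12)$. Take a maximal separated subset of $\mathcal B$ for these parameters, and assign each $f\in\mathcal B$ to a member from which it is not separated. Two functions with the same assignments satisfy
\[
Q(|f-f'|>12\cdot2^i\gamma)\le2^{-l-3i-11}.
\]
This also holds when $2^i\gamma>A\ge\Delta$. The integral in the lemma is therefore at most $\sum_{i\ge0}(24\cdot2^i\gamma)^22^{-l-3i-11}\le2^{-l}\gamma^2$. The logarithm of the number of cells is at most
\[
C_s\sum_{i\ge0}(k+3i+12)^2(l+3i+12)2^{-is}D(\gamma)\le C_sk^2lD(\gamma).
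\]
For the last assertion, take $\gamma=u_j/64$ and choose one function from each cell.
\end{proof}

The next lemma passes from $P_n$ to $\rho_X$, by the symmetrization argument of Vapnik and Chervonenkis \cite{vc}.

\begin{lemma}\label{transfer}
Under the assumptions of Theorem \ref{main}, let $R,t\ge1$. With probability at least $1-e^{-t}$, every $g\in\HH-f^\star$ with $[g]_{P_n}\le R$ satisfies $[g]_{\rho_X}\le C_sR$.
\end{lemma}

\begin{proof}
Put $K=32^{s+2}$, and let $C_*\ge32K$ be a large constant depending on $s$. Suppose $[g]_{P_n}\le R$ and $[g]_{\rho_X}>C_*R$. Let the latter maximum be attained at $u=u_j$. Put $\gamma=u/32$, and choose $p=2^{-l}$, $l\ge1$, with $p<\rho_X(|g|>u)\le2p$. Then $p\ge C_*\Phi(u)/2$, and \eqref{Phireg} gives
\begin{equation}\label{bad}
\rho_X(|g|>u)>p,\qquad\rho_X(|g|>\gamma)\le2Kp,\qquad P_n(|g|>\gamma)\le p/16 .
\end{equation}
Fix $(j,l)$ with $p\ge C_*\Phi(u)/2$, and let $\Omega_{jl}$ be the event that some $g\in\HH-f^\star$ satisfies \eqref{bad}. By \eqref{invert} and $I\le1$,
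\begin{equation}\label{np}
np\ge(C_*/4)\big(D(u)\log(e/p)+t\big).
\end{equation}

Draw independent inputs $x_1',\dots,x_n'$, with empirical measure $P_n'$, and put $Q=(P_n+P_n')/2$. For a given $g$ satisfying \eqref{bad}, Chernoff's and Markov's inequalities show that, with probability at least $1/2$, both $P_n'(|g|>u)\ge p/2$ and $P_n'(|g|>\gamma)\le8Kp$. So $\PP(\Omega_{jl})$ is at most twice the probability that some $g$ satisfies
\begin{equation}\label{bad2}
P_n(|g|>\gamma)\le p/16,\qquad P_n'(|g|>u)\ge p/2,\qquad Q(|g|>\gamma)\le5Kp .
\end{equation}

Condition on the unordered pairs $\{x_i,x_i'\}$, which determine $Q$. Apply Lemma \ref{cover} with $\bar f=f^\star$ and $k=\lceil\log_2(5K)\rceil$. It gives at most $\exp(C_slD(u))$ functions $h$ such that every $g$ in \eqref{bad2} is within $12\gamma$ of one of them, except at no more than $np/16$ of the $2n$ inputs. For that $h$, let $N_1$ and $N_2$ count the inputs with $|h|>u/2$ in the first and second samples. Then $N_1\le np/8$ and $N_2\ge3np/8$. Hence
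\[
N_1+N_2\ge3np/8,\qquad N_2-N_1\ge(N_1+N_2)/2 .
\]
For fixed $h$, the total $N_1+N_2$ is determined by the conditioning, and $N_2-N_1$ is a sum of at most $N_1+N_2$ independent symmetric signs. By Hoeffding's inequality, the last display has probability at most $e^{-3np/64}$. For $C_*$ large, \eqref{np} gives
\[
\PP(\Omega_{jl})\le2\exp\big(C_slD(u)-3np/64\big)\le e^{-t-j-l}.
\]
Summing over $j,l\ge1$ proves the lemma.
\end{proof}

The third lemma shows that one refinement step reduces an error factor $R$ to a multiple of $\log^2(eR)$.

\begin{lemma}\label{refine}
Under the assumptions of Theorem \ref{main}, let $R\ge1$ and $t\ge\log\log(16/I(A))$. Let $\bar f\in\HH$ be a fixed pilot with $[\bar f-f^\star]_{\rho_X}\le R$. With probability at least $1-4e^{-t}$, its refinement on $n$ observations satisfies
\[
[f^+-f^\star]_{\rho_X}\le C_s\log^2(eR).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Three events.} A binomial variable $W$ satisfies $\E e^W\le e^{2\E W}$. So, with probability at least $1-e^{-t}$, for all $j$,
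\[
P_n(|\bar f-f^\star|>u_j)\le2R\Phi(u_j)+(j+t)/n .
\]
On this event $[\bar f-f^\star]_{P_n}\le C_sR$.

Now condition on the inputs. If $h$ represents $f^\star$, Lemma \ref{mean} gives $\E e^{Z_w}\le\exp(\eta\sum_i\E G_{w,i})\le1$. By Markov's inequality and $\sum_we^{-L_w}<1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{null}
\Gamma(f^+)\le\Gamma(f^\star)\le t .
\end{equation}
If $h'$ represents $f^\star$, use $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. Lemma \ref{mean} then gives $\E e^{-Z_w}\le e^{-c_w|S_w|}$, where
\[
c_w=\frac{\eta\mu_\sigma u}{8\sigma}-4\eta^2\nu_\sigma .
\]
So, with probability at least $1-e^{-t}$, all such comparisons satisfy $Z_w\ge c_w|S_w|-L_w-t$. We work on these three events. Together with \eqref{null}, the last bound gives
\begin{equation}\label{basic}
c_w|S_w|\le2(L_w+t)\quad\text{whenever $h$ represents $f^+$ and $h'$ represents $f^\star$.}
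\end{equation}

\emph{Step 2: The level and the representatives.} Put $g=f^+-f^\star$ and $R'=[g]_{P_n}$. We show that $R'\le C_s\log^2(eR)$, and may assume $R'\ge1$. Let the maximum be attained at $2u$, where $u=u_j$ and $j\ge2$. Put
\[
p=P_n(|g|>2u)=R'\Phi(2u).
\]
For $f\in\{f^+,f^\star\}$, inequality \eqref{Phireg} gives
\[
P_n(|f-\bar f|>u/64)\le P_n(|g|>u/128)+P_n(|\bar f-f^\star|>u/128)\le C_sRp .
\]
Choose $l$ with $p/4<2^{-l}\le p/2$. Then $f^+$ and $f^\star$ both lie in $\mathcal B_{jkl}$ for some $k\le C_s\log(eR)$. Let $h,h'\in\mathcal P_{jkl}$ represent them, in that order. By \eqref{rep}, each representative errs by more than $u/4$ at no more than $np/4$ inputs. Hence $|h-h'|>u$ at no fewer than $np/2\ge2^{-l}n$ inputs. Any $m,r\ge1$ now complete a comparison $w$ with $|S_w|\ge np/2$.

\emph{Step 3: The scale and the stake.} If $\sigma\le\sigma'\le2\sigma$, then $b_\sigma\le b_{\sigma'}\le2b_\sigma$. Passing from $\sigma$ to $\sigma'$ therefore lowers the ratio in Definition \ref{deforder} by at most a factor of $8$. So we can choose $\sigma=2^mu$, $m\ge1$, with
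\[
\frac{u^2\mu_\sigma^2}{\sigma^2\nu_\sigma}\ge\frac{I(u)}{16}.
\]
Put $\eta_0=\mu_\sigma u/(64\sigma\nu_\sigma)\le1/64$ and choose $\eta=2^{-r}\in(\eta_0/2,\eta_0]$. Then
\[
c_w\ge\frac{\eta\mu_\sigma u}{16\sigma}\ge2^{-15}I(u)\ge2^{-17}I(2u).
\]
Moreover, $4^{-m}\ge I(u)/16$ and $\eta_0\ge2^{-10}I(u)$, so $m,r\le C\log(16/I(u))$. Since $I(u)\ge(u/A)^2I(A)$, the assumption on $t$ yields $\log(mr)\le C_s(D(u)+t)$. By Lemma \ref{cover},
\[
L_w\le C_s\log^2(eR)\big(D(2u)\log(e/p)+t\big).
\]
Now \eqref{basic} bounds $nI(2u)p$ by an expression of the same form. Comparing with \eqref{invert}, applied at $2u$ with $R'$, gives $R'\le C_s\log^2(eR)$. Lemma \ref{transfer} transfers this bound to $\rho_X$, outside a fourth event of probability at most $e^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $0\le i\le N$ put $t_i=t+N-i$ and $\Phi_i=\Phi_{2^i,t_i}$. Then $\Phi_{i-1}\le4\Phi_i$ for $i\ge1$, and $\Phi_0(u_j)\ge1$ for every $j$. With the constant of Lemma \ref{refine}, choose $R_*\ge1$, depending only on $s$, such that $C_s\log^2(4eR_*)\le R_*$. Consider the statements
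\begin{equation}\label{induct}
\rho_X(|f_i-f^\star|>u_j)\le R_*\Phi_i(u_j)\quad\text{for all }j\ge1 .
\end{equation}
The pilot $f_{i-1}$ is independent of block $i$. It meets the hypothesis of Lemma \ref{refine} for $\Phi_i$ with $R=4R_*$ if $i=0$, or if \eqref{induct} holds at $i-1$. Hence \eqref{induct} holds at $i=N$ with probability at least $1-4\sum_ie^{-t_i}\ge1-\delta$.

Finally, $\Phi_N\le4\Phi_{n,t}$. For $u<\Delta$, choose $u_j\in[u/2,u]$ and apply \eqref{Phireg}. For $u\ge\Delta$, the probability to be bounded is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Put $r_n=n^{-1/(a+s)}$. Since $I(u)\ge\mu_1^2$ for $u\ge1$, the bound $I(u)\gtrsim u^a$ holds on $(0,A]$. On that interval $D(u)\ge1$ and $\tau(u)\lesssim(r_n/u)^{a+s}$. So Theorem \ref{main} gives
\begin{equation}\label{tail}
\rho_X(|\hat f-f^\star|>u)\lesssim\log(2/\delta)\,(r_n/u)^{a+s}\log(e+u/r_n).
\end{equation}
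Integrate against $qu^{q-1}\,\mathrm du$, bounding the probability by $1$ for $u\le r_n$:
\[
\|\hat f-f^\star\|_q^q\lesssim\log(2/\delta)\,r_n^q\Big(1+\int_1^{\max\{1,A/r_n\}}y^{q-a-s-1}\log(e+y)\,\mathrm dy\Big)\lesssim\log(2/\delta)\,\psi_n(q).
\]
The estimator does not depend on $\delta$, so integrating over $\delta$ gives the bound in expectation.
\end{proof}

\begin{remark}\label{hetero}
Suppose that the law of $T$ depends on $x$. Define $\mu_\sigma=\inf_x\E[b_\sigma^3\mid x]$ and $\nu_\sigma=\sup_x\E[b_\sigma\mid x]$, and assume $\sup_x\E[b_\sigma^3\mid x]\le\kappa\mu_\sigma$ for all $\sigma$ and a known $\kappa$. Require $|S_w|\ge\kappa2^{-l}n$ of every comparison. Summing the conditional version of \eqref{pointmean} again gives Lemma \ref{mean}. In Lemma \ref{refine}, choose $l$ with $p/4<\kappa2^{-l}\le p/2$. Nothing else changes, and Theorem \ref{main} holds with a constant depending on $s$ and $\kappa$.
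\end{remark}

\subsection{Comments on the Rates}

For the finite mixtures of \cite{fy}, we have $a=2$. The set of inputs with an error of constant size then has probability $\mathcal O(n^{-1}\log n)$ for every $s$, compared with $\mathcal O(n^{-2/(2+s)})$ from \eqref{fyrate}. Theorem \ref{main} is also uniform in the mixture parameters. For example, let $T=T_1$ with probability $\lambda$, and $T\ge T_1/\lambda$ otherwise. Taking $\sigma=T_1$ gives $I(u)\ge\lambda u^2/(16T_1^2)$ for $u\le T_1$. Thus $nI(u)$ is at least a constant multiple of the information in $\lambda n$ clean Gaussian observations, however small $\lambda$ is.

For $a<2$, the rate improves in $L^2$ itself. With Linnik noise of index $1/2$ and $s=1$, Theorem \ref{rates} gives $n^{-1}\log n$, whereas the rates in \cite{jy} are slower than $n^{-2/3}$. The exponent $1/(a+s)$ is familiar from bounds in Hellinger loss \cite{bbs}, which correspond to $q=a$. Such a bound alone gives only $n^{-a/(a+s)}$ for the squared $L^2$ error, or $n^{-1/3}$ in this example. The faster rate comes from controlling every level $u$ separately.

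\section{Lower Bounds}\label{seclower}

The first result shows that the dependence on $n$ and $u$ in \eqref{tail}, and all three rates in \eqref{psi}, cannot be improved under our assumptions. Both constructions in this section use finite classes on finite sets, so they also meet the compactness and boundedness conditions of \cite{fy}.

\begin{theorem}\label{lower}
Fix $s,A>0$ and a noise law of order $a$ satisfying Assumption \ref{anoise}. There is $c>0$ such that, for all large $n$, there exist $\rho_X$ and a class $\HH$ satisfying Assumption \ref{acomp} with the following property. If $f^\star$ is uniform on $\HH$, every estimator $\tilde f$ satisfies
\[
\E\,\rho_X(|\tilde f-f^\star|>u)\ge c\,\frac{\log(e+nu^{a+s})}{nu^{a+s}}\qquad\text{for }n^{-1/(a+s)}\le u\le c .
\]
Consequently $\max_{f^\star\in\HH}\E\|\tilde f-f^\star\|_q^q\gtrsim\psi_n(q)$ for every $q>0$. This holds even if $\tilde f$ knows $\rho_X$ and the noise law.
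\end{theorem}

\begin{proof}
\emph{Construction.} Let $z_0\le\min\{1,A\}$ and $c_1$ be small positive constants. Put $z_j=2^{-j}z_0$ and $\tau_j=1/(nz_j^{a+s})$. For each $j\ge0$ with $\tau_j\le1$, create $d_j=\lceil2^{js}\rceil$ disjoint groups of $N_j=\lceil16\tau_j^{-1/2}\rceil$ points. Give each of these points the mass
\[
p_j=\frac{c_1\log N_j}{nz_j^a}.
\]
The $\tau_j$ form a geometric sequence, so the total mass is at most $2c_1\sum_j\tau_jN_j\log N_j\lesssim c_1$. For small $c_1$ it is less than $1$, and we put the remaining mass on one extra point. Let $\HH$ consist of the functions that equal $z_j$ at exactly one point of each group of level $j$, for every $j$, and vanish elsewhere. Then $\Delta\le z_0\le A$.

\emph{Entropy.} Fix $Q$ and $\eta$, and put $y_j=2z_j/\eta$. The levels with $y_j\le1$ together contribute at most $\eta^2/4$ to any squared distance. At a level with $y_j>1$, call a point heavy if its $Q$-mass is at least $1/(2d_jy_j^3)$. Two functions that agree on heavy points differ at no more than $2d_j$ other points of this level. These contribute at most $\eta^2/(4y_j)$, and the sum over levels is at most $\eta^2/2$. So the values on heavy points determine a function to within distance $\eta$.

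Level $j$ has at most $2d_jy_j^3$ heavy points. By the arithmetic--geometric mean inequality, they carry at most $(1+2y_j^3)^{d_j}$ patterns of values. Hence
\[
\log\mathcal N_2(\HH,\eta)\le2(2z_0/\eta)^s\sum_{j:\,y_j>1}y_j^{-s}\log(3y_j^3)\le C_s(z_0/\eta)^s .
\]
For small $z_0$, Assumption \ref{acomp} follows.

\emph{Risk.} Fix a group of level $j$, and condition on $f^\star$ outside it. Use as reference the law of the data when $f^\star$ is set to zero on this group. The mutual information between the data and the position of the nonzero value is then at most $np_j\KL(z_j)$, which is at most $\frac14\log N_j$ for small $c_1$. Since $N_j\ge16$, Fano's inequality shows that any guess of the position fails with probability at least $1/2$. If $|\tilde f-f^\star|<z_j/2$ throughout the group, the maximizer of $\tilde f$ there is a correct guess. Therefore
\[
\E\,\rho_X(|\tilde f-f^\star|\ge z_j/2)\ge d_jp_j/2\gtrsim\tau_j\log(e+1/\tau_j).
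\]
Choosing $z_j\in(2u,4u]$ gives the first assertion. Integrating it against $qu^{q-1}\,\mathrm du$ gives the second.
\end{proof}

The second result concerns the estimator \eqref{mccr}. Suboptimality of empirical risk minimization on classes with $s>2$ goes back to Birg\'e and Massart \cite{bm}.

\begin{theorem}\label{erm}
Fix $s,A,\sigma>0$ and a noise law satisfying Assumption \ref{anoise} with $\PP(T>0)>0$. There is $c>0$ such that, for all large $n$, there exist $\rho_X$, a class $\HH$ satisfying Assumption \ref{acomp}, and $f^\star\in\HH$ for which, with probability at least $1/2$,
\[
\rho_X(|f_{\mathbf z}-f^\star|\ge A)\ge c\max\{n^{-2/(2+s)},n^{-1/s}\}.
\]
\end{theorem}

\begin{proof}
Let $d=\lceil n^{s/(2+s)}\rceil$ if $s\le2$, and $d=n$ otherwise. For small constants $c_1,c_2$ put
\[
z=c_1d^{-1/s}\le c_1\sqrt{d/n},\qquad p=c_2z\sqrt{d/n}.
\]
Then $p$ has the order stated in the theorem. On $\{0,\dots,d\}$, give the point $0$ mass $p$ and the other points equal mass. Let $\HH$ consist of $f^\star=0$ and all $f$ with $f(0)=A$ and $f(1),\dots,f(d)\in\{-z,z\}$. The covering number is $1$ for $\eta\ge A$, at most $2$ for $\eta\ge2z$, and always at most $2^d+1$. So Assumption \ref{acomp} holds for small $c_1$.

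Put $W_k=\sum_i\ell_\sigma'(\varepsilon_i)\one\{x_i=k\}$ and $W=\sum_{k=1}^d|W_k|$. The variable $\ell_\sigma'(\varepsilon)$ is symmetric, bounded and not almost surely zero. Thus $\E W_k^2\asymp n/d$ and $\E W_k^4=\mathcal O((n/d)^2)$. H\"older's inequality gives $\E W\ge2c_3\sqrt{nd}$, where $c_3>0$ does not depend on $c_1,c_2$ as long as $p\le1/2$. The Efron--Stein inequality gives $\mathrm{Var}(W)=\mathcal O(n)$. Since $d\to\infty$, we have $W\ge c_3\sqrt{nd}$ with probability tending to $1$. By Markov's inequality, with probability at least $3/4$, no more than $4np$ inputs equal $0$.

Suppose both events occur. Take the nonzero $f\in\HH$ whose sign at each $k\ge1$ agrees with that of $W_k$. Since $\ell_\sigma''\le2$ and $0\le\ell_\sigma\le\sigma^2$,
\[
\sum_i\big[\ell_\sigma(y_i-f(x_i))-\ell_\sigma(y_i)\big]\le-zW+nz^2+4\sigma^2np\le z\sqrt{nd}\,(-c_3+c_1+4\sigma^2c_2).
\]
This is negative for small $c_1,c_2$. Every minimizer is then nonzero, and so takes the value $A$ at the point $0$.
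\end{proof}

\section{Conclusion}

Correntropy comparisons made at all levels and all scales give an estimator that adapts to an unknown mixture of symmetric stable noise. For every noise law of order $a$, including all the finite mixtures of \cite{fy}, it attains the minimax rate in every $L^q$ with $q<\infty$, for every entropy exponent. Optimality here refers to the worst case over hypothesis spaces and input distributions. Theorem \ref{main} also covers mixtures that have no order, but we have not proved a matching lower bound for them. The estimator searches over nets, and we do not know an efficient algorithm with the same guarantees.

\end{document}
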